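\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adv}{R^{\mathrm{adv}}}
\newcommand{\Rlin}{R^{\star}_{\mathrm{lin}}}
\newcommand{\Ropt}{R^{\star}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\midr}{mid}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Nonlinear Predictors for Linear Regression\\ under Adversarial Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adversarial risk of a linear predictor is, within a factor of two, its standard risk plus a multiple of its squared parameter norm. We ask how far below this level an arbitrary predictor can go when the response really is linear in the input. We consider $m$ features that are linear mixtures of independent components with densities of bounded variation, and prove a lower bound for all predictors and all $\ell_p$ attacks. It implies that nonlinearity reduces the optimal adversarial risk by a factor of order at most $\min\{m,\sqrt{\kappa}\,m^{|1/2-1/p|}\}$, where $\kappa$ is the condition number of the covariance. We construct examples that attain this factor for every $m$, $\kappa$ and $p$. In one of them the features are isotropic and log-concave, every linear predictor is asymptotically useless under an $\ell_\infty$ attack, and a simple nonlinear predictor is asymptotically unaffected. For $\ell_2$ attacks and uniform components, we determine the optimal adversarial risk of every instance up to logarithmic factors. It is given by the linear formula reweighted by regularized $\ell_1$ Lewis weights, and a convex denoiser attains it. Finally, for isotropic log-concave features without independent components and $p<2$, the exponent of the largest gain doubles.
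\end{abstract}

\section{Introduction}

Small, deliberately chosen changes to the input can destroy the accuracy of a learned model~\cite{szegedy}. Much of our understanding of this effect comes from linear models, where many small changes add up to a large change in the prediction~\cite{goodfellow,tsipras}.

A vulnerability found in a linear model has two possible explanations. The attack may remove the information needed to predict the response, and then no model can resist it. Or the information may survive in a form that a linear model cannot use. When the data are themselves generated by a linear model, it is tempting to assume the first explanation. This paper measures how wrong that assumption can be.

Given an input $x\in\R^m$ and a response $y\in\R$, the $\ell_p$-adversarial risk of a predictor $f$ is
\begin{equation}\label{eq:adv}
\adv_p(f)=\E\Big[\sup_{\|\Delta x\|_p\le\delta}\big(y-f(x+\Delta x)\big)^2\Big].
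\end{equation}
Let $1/p+1/q=1$. For a linear predictor $f(x)=w^\T x$ with standard risk $R(w)=\E(y-w^\T x)^2$, Ribeiro and Sch\"on~\cite[Section~IV]{rs} show that
\begin{equation}\label{eq:rs}
R(w)+\delta^2\|w\|_q^2\;\le\;\adv_p(w)\;\le\;2\big(R(w)+\delta^2\|w\|_q^2\big)
\end{equation}
for every distribution of the data. The left inequality underlies their conclusions about brittleness in high dimension. They point out that for nonlinear models their argument gives only an upper bound~\cite[Section~VI-C]{rs}. Later characterizations of the optimal adversarial risk in linear regression also optimize over linear predictors~\cite{sd,ds}. We keep the linear data model, allow every predictor, and find what replaces~\eqref{eq:rs}.

\subsection*{Contributions}
\begin{enumerate}
\item In Section~\ref{sec:lower} we prove a \emph{lower bound for all predictors}, for features that are linear mixtures of independent components. It is the left side of~\eqref{eq:rs} with random weights in the standard risk, minimized over $w$ after the weights are drawn.
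\item In Section~\ref{sec:gain} we find the \emph{largest possible gain from nonlinearity}.
\begin{enumerate}
\item For a covariance with condition number $\kappa$, the gain is $\Theta(\min\{m,\sqrt\kappa\,m^{|1/2-1/p|}\})$, with no logarithmic loss. For isotropic features it is bounded under $\ell_2$ attacks and of order $\sqrt m$ under $\ell_\infty$ attacks.
\item For general isotropic log-concave features and $p\le2$, the gain is $m^{2/p-1}$ up to one logarithm. This is the square of the value for independent components.
\end{enumerate}
\item In Section~\ref{sec:lewis} we give a \emph{two-sided formula for every instance} with uniform components and an $\ell_2$ attack. It is accurate up to logarithmic factors, for any mixing matrix, parameter vector and attack radius. The predictor that attains it solves one convex problem per input.
\end{enumerate}

\section{Problem formulation}

The data are generated as
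\begin{equation}\label{eq:model}
x=Az,\qquad y=\beta^\T x+\epsilon=\theta^\T z+\epsilon,\qquad \theta=A^\T\beta .
\end{equation}
Here $A\in\R^{m\times m}$ is invertible, $z$ has mean zero and identity covariance, and $\epsilon$ is independent of $z$ with mean zero and variance $\sigma^2$. We write $\kappa$ for the condition number of $\Sigma=AA^\T$.

Except in Section~\ref{sec:dependent}, we assume that \emph{the components $z_j$ are independent and have densities of total variation at most $B$}, where $B\ge1$. A log-concave density of unit variance is unimodal and bounded by one~\cite[Lemma~5.5]{lv}, so $B=2$ covers all log-concave components. Taking $A=\Sigma^{1/2}$ gives the feature model used in~\cite{hastie,rs}. Some regularity is needed: if $A=I$, $z_j=\pm1$ and $\delta<1$, rounding undoes the attack completely.

Fix $p\in[1,\infty]$ and $\delta>0$. We compare
\[
\Rlin=\min_{w}\adv_p(w)\qquad\text{and}\qquad \Ropt=\inf_f\adv_p(f),
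\]
where $f$ ranges over all Borel functions. The supremum in~\eqref{eq:adv} is universally measurable, so the expectation is defined. Both quantities refer to the population. A lower bound on them therefore applies to every training method and sample size.

For weights $d\in(0,\infty)^m$, define
\begin{equation}\label{eq:V}
V(d)=\min_{w\in\R^m}\;\sum_{j=1}^m d_j\,[A^\T(\beta-w)]_j^2+\delta^2\|w\|_q^2 .
\end{equation}
Since $R(w)=\sigma^2+\|A^\T(\beta-w)\|_2^2$, inequality~\eqref{eq:rs} gives
\begin{equation}\label{eq:lin}
\sigma^2+V(\one)\le\Rlin\le2\big(\sigma^2+V(\one)\big).
\end{equation}
The function $V$ is nondecreasing in each weight, and $V(td)\ge tV(d)$ for $0<t\le1$. We will mostly use its dual form,
\begin{equation}\label{eq:dual}
V(d)=\max_{v\ne0}\frac{(\theta^\T v)^2}{\sum_j v_j^2/d_j+\|Av\|_p^2/\delta^2}.
\end{equation}
This is the usual formula for the dual of the $\ell_2$-sum of two norms, applied to the decompositions $\theta=A^\T(\beta-w)+A^\T w$.

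Powers, reciprocals and inequalities of vectors are taken entrywise. We write $e_j$ for the coordinate vectors, $\|v\|_M^2=v^\T Mv$ for a positive definite $M$, and $\|X\|_{L^k}=(\E|X|^k)^{1/k}$. The letters $c$ and $C$ denote positive universal constants.

\section{Adversarial risk of nonlinear predictors}\label{sec:lower}

Throughout, $U=(U_1,\dots,U_m)$ has independent entries that are uniform on $[0,1]$.

\begin{theorem}\label{thm:lower}
For every predictor $f$,
\[
\adv_p(f)\;\ge\;\sigma^2+\frac{\E\,V(U^2)}{512B^2}.
\]
\end{theorem}

If the expectation over $U$ is moved inside the minimum in~\eqref{eq:V}, we obtain $V(\one/3)$, which is within a factor of three of $V(\one)$. Up to constants, Theorem~\ref{thm:lower} thus differs from the linear bound only in the order of a minimum and an expectation.

The weights come from the jumps that a density of bounded variation may have. Near a jump, a small shift of a component is easy to notice, and a component falls within distance $t$ of a jump with probability of order $t$. The next lemma makes this precise. We say that a density $\rho$ on $\R$ has \emph{scale} $s$ if $\sqrt\rho$ is absolutely continuous and $\int((\sqrt\rho)')^2=1/s^2$.

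\begin{lemma}\label{lem:mixture}
A density of total variation at most $B$ is a mixture of densities whose random scale $s$ satisfies $\Prob(s\le t)\le4Bt$ for all $t>0$.
\end{lemma}

\begin{proof}
Start with the uniform density on $(0,1)$. Place nodes $a_k=2^{k-1}$ for integers $k\le0$ and $a_k=1-2^{-k-1}$ for $k\ge0$. Let $\psi_k$ rise from $0$ to $1$ on $[a_{k-1},a_k]$ as a quarter period of a sine. Let it fall to $0$ on $[a_k,a_{k+1}]$ as a quarter period of a cosine, and vanish elsewhere. Then $\sum_k\psi_k^2=1$ on $(0,1)$. If $\ell,\ell'$ are the lengths of the two intervals, then
\[
\mu_k:=\int\psi_k^2=\frac{\ell+\ell'}2,\qquad \int(\psi_k')^2=\frac{\pi^2}{8}\Big(\frac1\ell+\frac1{\ell'}\Big).
\]
So the density $\psi_k^2/\mu_k$ has mixture weight $\mu_k$ and scale $(2/\pi)\sqrt{\ell\ell'}$. This scale is at least $\mu_k/2$, because $\ell/\ell'\in[1/2,2]$. We have $\mu_0=1/4$ and $\mu_k=3\cdot2^{-|k|-3}$ for $k\neq0$. Summing the weights that are at most $2t$ gives $\Prob(s\le t)\le8t$. By rescaling, the bound for the uniform density on an interval $I$ is $8t/|I|$.

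For a general density $\rho$, take the version that equals the smaller of its one-sided limits at every point. The sets $\{\rho>r\}$ are then open. Let $n(r)$ be the number of their connected components. The identity $\rho=\int_0^\infty\one\{\rho>r\}\,dr$ writes $\rho$ as a mixture of uniform densities, in which a component $I$ at level $r$ has weight $|I|\,dr$. By the coarea formula, $\E[1/|I|]=\int_0^\infty n(r)\,dr\le B/2$. Decomposing each uniform density as above proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Apply Lemma~\ref{lem:mixture} independently to every $z_j$, and condition on the selected densities $\rho_j$, with scales $s_j$. The conditional density of $z$ is $P(z)=\prod_j\rho_j(z_j)$. By~\eqref{eq:dual} there is a vector $v$ with
\[
\sum_j v_j^2/s_j^2\le1,\qquad\|Av\|_p\le\delta,\qquad(\theta^\T v)^2=V(s^2).
\]
Let $P_\pm$ be the density of $z\pm v/2$. A translation by $v_j$ moves $\sqrt{\rho_j}$ by at most $|v_j|/s_j$ in $L^2(\R)$. Therefore
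\[
\int\sqrt{P_+P_-}\;\ge\;\prod_j\Big(1-\frac{v_j^2}{2s_j^2}\Big)\;\ge\;\frac12 .
\]
By Cauchy--Schwarz, $(\int\sqrt{P_+P_-})^2\le2\int\min(P_+,P_-)$. Hence $\int\min(P_+,P_-)\ge1/8$.

The supremum in~\eqref{eq:adv} is at least the average over the two attacks $\Delta x=\pm Av/2$. Put $g(u)=\theta^\T u-f(Au)$. Integrating out $\epsilon$ shows that the conditional adversarial risk is at least
\[
\sigma^2+\frac12\int\Big[\big(g-\tfrac12\theta^\T v\big)^2P_++\big(g+\tfrac12\theta^\T v\big)^2P_-\Big]
\;\ge\;\sigma^2+\frac{(\theta^\T v)^2}{4}\int\min(P_+,P_-)
\;\ge\;\sigma^2+\frac{V(s^2)}{32}.
\]
Finally, the $s_j$ are independent and each stochastically dominates $U_j/(4B)$. Thus $\E V(s^2)\ge\E V(U^2)/(16B^2)$.
\end{proof}

If the components have bounded Fisher information, as Gaussian components do, no mixture is needed. The same two-point argument then shows that linear predictors are optimal up to a constant. We show next that this conclusion fails for uniform components.

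\section{Adversarial robustness gained by nonlinearity}\label{sec:gain}

\subsection{Motivating example: irrelevant features}\label{sec:example}

Let $z$ be uniform on $[-\sqrt3,\sqrt3]^m$. For $1\le k\le m/2$, define the orthogonal unit vectors
\begin{equation}\label{eq:vectors}
\theta=\frac1{\sqrt k}\sum_{j\le k}e_j,\qquad b=\frac1{\sqrt{m-k}}\sum_{j>k}e_j .
\end{equation}
Let $A=I-(\theta-b)(\theta-b)^\T$ be the reflection that exchanges them, and let $\beta=b$. The input is uniform on a rotated cube, so it is isotropic, sub-Gaussian and log-concave. The first $k$ features have coefficient zero and are uncorrelated with $y$.

Take $p=\infty$. Using $v=\theta$ in~\eqref{eq:dual} gives
\begin{equation}\label{eq:exlin}
\Rlin\ge\sigma^2+\frac1{1+2/(m\delta^2)}.
\end{equation}
Write $\midr$ for the midrange, the average of the largest and smallest entries. Consider a predictor that uses \emph{only the irrelevant features}:
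\[
f(x)=\sqrt k\,\Big(\frac1k\sum_{j\le k}x_j-\midr(x_1,\dots,x_k)\Big).
\]
The difference $x_j-z_j$ is the same for all $j\le k$. It follows that $f(x)=\theta^\T z-\sqrt k\,\midr(z_1,\dots,z_k)$. The midrange of uniform variables satisfies
\begin{equation}\label{eq:mid}
\E\,\midr(z_1,\dots,z_k)^2=\frac{6}{(k+1)(k+2)},
\end{equation}
and an attack changes $f$ by at most $2\delta\sqrt k$. For $4/m\le\delta\le1$ and $k=\lceil1/\delta\rceil$, we obtain
\begin{equation}\label{eq:exnon}
\adv_\infty(f)\le\big(\sigma+\sqrt{6/k}+2\delta\sqrt k\big)^2\le\big(\sigma+6\sqrt\delta\big)^2 .
\end{equation}
Now let $m\to\infty$ with $m^{-1/2}\ll\delta\ll1$. By~\eqref{eq:exlin}, the best linear adversarial risk tends to $\sigma^2+1$, the risk of predicting zero. By~\eqref{eq:exnon}, the adversarial risk of $f$ tends to $\sigma^2$, the best risk in the absence of an attack.

\subsection{$\ell_p$ adversaries}

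Define
\[
K=\sqrt\kappa\;m^{|1/2-1/p|},\qquad\Gamma=\min\{m,K\}.
\]
In the coordinates $z$, the attack set is the unit ball of the norm $N(v)=\|Av\|_p/\delta$. Let $\alpha_-$ and $\alpha_+$ be the minimum and maximum of $N$ on the Euclidean unit sphere. The standard comparison of $\ell_p$ and $\ell_2$ gives
\begin{equation}\label{eq:ecc}
\alpha_-\|v\|_2\le N(v)\le\alpha_+\|v\|_2,\qquad\alpha_+/\alpha_-\le K .
\end{equation}
Replacing the attack set by its inscribed and circumscribed balls suggests a gain of up to $K^2$. The true gain is much smaller.

\begin{theorem}\label{thm:gap}
Let $m\ge1$, $\kappa\ge1$ and $p\in[1,\infty]$.
\begin{enumerate}
\item Every instance of~\eqref{eq:model} satisfies $\Rlin\le CB^2\,\Gamma\,\Ropt$.
\item If $\Gamma\ge2$, there is an instance with uniform components and $\sigma=0$ for which $\Rlin\ge1/2$ and $\Ropt\le48/\Gamma$.
\end{enumerate}
\end{theorem}

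For the first part, we take the best shift against linear predictors and delete the entries that have small weight.

\begin{lemma}\label{lem:delete}
Let $t=\min\{K,\max\{1,\alpha_+\}\}$. Then $\E V(U^2)\ge V(\one)/(12\min\{m,t\})$.
\end{lemma}

\begin{proof}
By~\eqref{eq:dual}, choose $v$ with $\|v\|_2^2+N(v)^2=1$ and $\theta^\T v=\sqrt{V(\one)}$. By~\eqref{eq:ecc}, $\alpha_+\|v\|_2\le t$. Put $\tau=1/(2t)$ and $v'_j=v_j\one\{U_j>\tau\}$. Then
\[
\E\,\theta^\T v'=(1-\tau)\sqrt{V(\one)},\qquad
\E\sum_j\frac{(v_j')^2}{U_j^2}\le\frac{\|v\|_2^2}\tau,\qquad
\E\,N(v')^2\le2N(v)^2+2\tau\alpha_+^2\|v\|_2^2 .
\]
The last two bounds add up to at most $3t$. By~\eqref{eq:dual} and Cauchy--Schwarz,
\[
\tfrac14V(\one)\le(\E\,\theta^\T v')^2\le\E V(U^2)\cdot\E\Big[\sum_j\frac{(v_j')^2}{U_j^2}+N(v')^2\Big]\le3t\,\E V(U^2).
\]

For the bound in terms of $m$, use $v$ itself in~\eqref{eq:dual}. The event $\min_jU_j\ge1/(2m)$ has probability at least $1/2$. Conditionally on it, each $U_j^{-2}$ has mean $2m$. Jensen's inequality gives $\E V(U^2)\ge V(\one)/(4m)$.
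\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Part 1 follows from Theorem~\ref{thm:lower}, Lemma~\ref{lem:delete} and~\eqref{eq:lin}.

For part 2, let $k=\lfloor\Gamma/2\rfloor$, so that $\Gamma/4\le k\le m/2$. Take $\theta$ and $b$ from~\eqref{eq:vectors}. For an orthogonal matrix $O$ to be chosen, set
\[
A=O\big(I-(1-\kappa^{-1/2})\theta\theta^\T\big),\qquad\beta=A^{-\T}\theta,\qquad\delta=\|A\theta\|_p=\kappa^{-1/2}\|O\theta\|_p .
\]
The covariance has condition number $\kappa$. Using $v=\theta$ in~\eqref{eq:dual} gives $\Rlin\ge1/2$.

For $j\le k$, put $\xi_j=e_j-\theta/\sqrt k$ and $w_j=O\xi_j$. Since $\xi_j\perp\theta$, we have $w_j^\T x=z_j-\theta^\T z/\sqrt k$. The predictor
\[
f(x)=-\sqrt k\,\midr(w_1^\T x,\dots,w_k^\T x)
\]
therefore equals $\theta^\T z-\sqrt k\,\midr(z_1,\dots,z_k)$. By~\eqref{eq:mid} and H\"older's inequality,
\begin{equation}\label{eq:construction}
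\adv_p(f)^{1/2}\le\sqrt{6/k}+\sqrt k\;\delta\max_j\|w_j\|_q .
\end{equation}
We now choose $O$.
\begin{itemize}
\item If $p\ge2$, let $O$ be the reflection that exchanges $\theta$ and $b$. Then $\|O\theta\|_p\le\sqrt2\,m^{1/p-1/2}$ and $\|w_j\|_q\le\|\xi_j\|_1\le2$.
\item If $p<2$, let $n$ be the largest power of two with $n\le m-1$, so that $n\ge m/2\ge k$. Let $g_1,\dots,g_k$ be orthonormal columns of a normalized Hadamard matrix on the first $n$ coordinates, and let $\bar g$ be their average. The map $\theta\mapsto e_m$, $\xi_j\mapsto g_j-\bar g$ preserves inner products, so it extends to an orthogonal matrix $O$. Then $\|O\theta\|_p=1$ and $\|w_j\|_q\le2n^{1/q-1/2}\le2\sqrt2\,m^{1/2-1/p}$.
\end{itemize}
In both cases $\delta\max_j\|w_j\|_q\le2\sqrt2/K$. The right side of~\eqref{eq:construction} is then at most $(\sqrt{24}+2)/\sqrt\Gamma\le\sqrt{48/\Gamma}$.
\end{proof}

The argument has two further consequences. First, if $\Sigma=I$, $p=\infty$ and $\delta\le1$, then $\alpha_+\le1/\delta$, and Lemma~\ref{lem:delete} gives $\Ropt\ge cB^{-2}\delta\,\Rlin$. For $\sigma=0$, the rate $\delta$ in~\eqref{eq:exnon} is therefore optimal at every radius $m^{-1/2}\le\delta\le1$. Second, if $A$ is diagonal, deleting entries does not increase $N$. Taking $\tau=1/2$ in the proof gives $\Rlin\le CB^2\Ropt$. A large gain thus requires the components to be mixed.

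\subsection{Dependent components}\label{sec:dependent}

Independence cannot be replaced by log-concavity in Theorem~\ref{thm:gap}.

\begin{theorem}\label{thm:dependent}
Consider~\eqref{eq:model} with $z$ log-concave, and no assumption of independence.
\begin{enumerate}
\item Every instance satisfies $\Rlin\le CK^2\log(2m)\,\Ropt$.
\item For odd $m\ge3$ and $1\le p\le2$, there is an instance with $\Sigma=I$ and $\sigma=0$ for which $\Rlin\ge1/2$ and $\Ropt\le48/K^2$. Here $K^2=m^{2/p-1}$.
\end{enumerate}
\end{theorem}

The proof is in the Appendix. In the example, $y$ equals the first feature, which the adversary can corrupt. The same number can be read from the $\ell_1$-norm of a large group of other features, and that norm is much more expensive to change.

\section{Denoising and optimal $\ell_2$-robustness}\label{sec:lewis}

Theorem~\ref{thm:gap} describes the worst case. We now take $p=2$ and describe every instance. Put $Q=A^\T A/\delta^2$. The attack set becomes $\{v:\|v\|_Q\le1\}$, and~\eqref{eq:dual} reads
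\[
V(d)=\theta^\T S(d)\,\theta,\qquad S(d)=\big(Q+\diag(1/d)\big)^{-1}.
\]
The matrix $S(d)$ is nondecreasing in $d$, and $S(td)\preceq tS(d)$ for $t\ge1$. Hence the map $F(d)_j=\sqrt{S(d)_{jj}}$ is monotone and satisfies
\begin{equation}\label{eq:sub}
F(td)\le\sqrt t\,F(d)\qquad(t\ge1).
\end{equation}
It is therefore a contraction with factor $1/2$ in the complete metric $\|\log d-\log d'\|_\infty$. Let $\lambda$ be its unique fixed point:
\begin{equation}\label{eq:lewis}
\lambda_j^2=\big[(Q+\diag(1/\lambda))^{-1}\big]_{jj},\qquad j=1,\dots,m .
\end{equation}
These weights lie in $(0,1]$ and do not depend on $\beta$. They are a regularized form of the $\ell_1$ Lewis weights~\cite{lewis}, and the contraction argument is that of Cohen and Peng~\cite{cp}.

\begin{theorem}\label{thm:lewis}
Let $p=2$. Every predictor $f$ satisfies
\[
\adv_2(f)\ge\sigma^2+\frac{c\,V(\lambda)}{B^2\log^2(2m)}.
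\]
If $z$ is uniform on $[-\sqrt3,\sqrt3]^m$, the predictor defined in~\eqref{eq:denoiser} below satisfies
\[
\adv_2(f)\le\Big(\sigma+C\log(2m)\sqrt{V(\lambda)}\Big)^2 .
\]
\end{theorem}

For uniform components, passing from linear predictors to all predictors thus replaces $V(\one)$ by $V(\lambda)$, up to logarithms. Taking $\theta=e_j$ gives $V(\lambda)=\lambda_j^2$. So $\lambda_j$ is, again up to logarithms, the accuracy to which $z_j$ can be recovered under attack.

\subsection{The lower bound}

By Theorem~\ref{thm:lower}, it suffices to prove the following.

\begin{proposition}\label{prop:lewis}
For $p=2$, we have $\E V(U^2)\ge cV(\lambda)/\log^2(2m)$.
\end{proposition}

We need a small-ball estimate.

\begin{lemma}\label{lem:small}
Let $X:[0,1]^m\to(0,\infty)$ be continuous and nondecreasing, with $X(u/n)\ge X(u)/n$ for all integers $n\ge1$. Then $\Prob(X(U)\le a)\le\sqrt2\,a/\|X(U)\|_{L^2}$ for all $a>0$.
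\end{lemma}

\begin{proof}
Let $U^{\min}$ be the entrywise minimum of $n$ independent copies of $U$. Its entries are independent and stochastically dominate those of $U/n$. If $X(U^{\min})>a$, then $X$ exceeds $a$ at all $n$ copies. Writing $r=\Prob(X(U)>a)$, we get
\[
r^n\ge\Prob\big(X(U^{\min})>a\big)\ge\Prob\big(X(U/n)>a\big)\ge\Prob\big(X(U)>na\big).
\]
If $r<1$, it follows that $\E X(U)^2\le a^2\sum_{n\ge0}(2n+1)r^n\le2a^2/(1-r)^2$. If $r=1$, there is nothing to prove.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lewis}]
Let $\eta=1/(2m)$, $d_j=U_j^2+\eta^2$ and $S=S(d)$. The event $\min_jU_j\ge\eta$ has probability at least $1/2$. Conditionally on it, the entries are independent and distributed as $\eta+(1-\eta)U_j\ge\max\{\eta,U_j\}$. Hence
\begin{equation}\label{eq:trunc}
\E V(U^2)\ge\tfrac14\,\theta^\T(\E S)\,\theta .
\end{equation}

\emph{Step 1: a deterministic lower bound on $\E S$.} For an arbitrary $\theta$, put $\xi=\diag(1/d)S\theta$. Then
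\begin{equation}\label{eq:split}
\theta=QS\theta+\xi,\qquad\theta^\T S\theta=\|S\theta\|_Q^2+\sum_jd_j\xi_j^2 .
\end{equation}
Fix $j$, and let $S'=(S^{-1}-e_je_j^\T/d_j)^{-1}$. This matrix does not depend on $U_j$. Put $g=(S'\theta)_j$, $r^2=S'_{jj}+\eta^2$ and $a=\min\{1,r\}$. The Sherman--Morrison formula gives $\xi_j=g/(U_j^2+r^2)$. Let $\E_j$ denote integration over $U_j$ alone. Then
\[
\E_j|\xi_j|\le\frac{\pi|g|a}{2r^2},\qquad
\E_j[d_j\xi_j^2]\ge g^2\int_0^a\frac{u^2}{4r^4}\,du=\frac{g^2a^3}{12r^4}.
\]
Thus $(\E_j|\xi_j|)^2\le(3\pi^2/a)\,\E_j[d_j\xi_j^2]$. Let $X_j=\sqrt{S_{jj}}$. We have $X_j^2\le\min\{S'_{jj},d_j\}\le5a^2/4$. By Cauchy--Schwarz over the remaining variables,
\[
(\E\xi_j)^2\le\nu_j\,\E[d_j\xi_j^2],\qquad\text{where }\nu_j=34\,\E[1/X_j].
\]
Take expectations in~\eqref{eq:split} and apply Cauchy--Schwarz once more. For every fixed $v$,
\[
\theta^\T v=\E[v^\T QS\theta]+\sum_jv_j\E\xi_j\le\|v\|_{Q+\diag(\nu)}\big(\E\,\theta^\T S\theta\big)^{1/2}.
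\]
Since $\nu$ does not depend on $\theta$, maximizing over $v$ gives $\E S\succeq S(1/\nu)$.

\emph{Step 2: a bound on $\nu_j$.} As a function of $U$, the variable $X_j$ satisfies the assumptions of Lemma~\ref{lem:small}, by~\eqref{eq:sub}. Let $b_j=\|X_j\|_{L^2}$. Every $d_i$ lies between $\eta^2$ and $1+\eta^2$, so~\eqref{eq:sub} also gives $X_j\ge b_j/(3m)$. Therefore
\[
\E[1/X_j]=\int_{b_j/(3m)}^\infty\frac{\Prob(X_j\le t)}{t^2}\,dt\le\frac{1+\sqrt2\log(3m)}{b_j}.
\]
With $\Lambda=34(1+\sqrt2\log(3m))$ and $\omega_j=b_j/\Lambda$, Step 1 gives $\E S\succeq S(\omega)$.

\emph{Step 3: comparison with the fixed point.} The diagonal of the last inequality says that $F(\omega)\le\Lambda\omega$. Let $t=\max_j\lambda_j/\omega_j$. If $t\ge1$, then
\[
\lambda=F(\lambda)\le F(t\omega)\le\sqrt t\,\Lambda\,\omega,
\]
so $t\le\Lambda^2$. In every case $\omega\ge\lambda/\Lambda^2$, and hence $\E S\succeq S(\lambda)/\Lambda^2$. Together with~\eqref{eq:trunc}, this proves the proposition.
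\end{proof}

\subsection{A near-optimal predictor using convex programming}

From now on $z$ is uniform on $[-\sqrt3,\sqrt3]^m$. Set
\[
L=120\log(2m),\qquad h_j=L^2\lambda_j,\qquad J=\{j:h_j\le1/2\}.
\]
Define the even, convex and continuously differentiable penalties
\[
\phi_j(t)=\frac{t^2}2+\one\{j\in J\}\,\frac{(|t|-\sqrt3+3h_j)_+^2}{2h_j^2}.
\]
The predictor first estimates the components and then applies the true linear model:
\begin{equation}\label{eq:denoiser}
u(z)=\argmin_{u\in\R^m}\;\sum_j\phi_j(u_j)+\tfrac12\|u-z\|_Q^2,\qquad f(x)=\theta^\T u(A^{-1}x).
\end{equation}
The denoiser $u$ does not depend on $\beta$. Its penalty is steep near the faces of the cube, so the components that happen to lie near a face hold the estimate in place.

Write $s_j=\sqrt3-|z_j|$ for the distance to the nearest face in coordinate $j$, and let
\[
H=Q+\diag(1/\lambda),\qquad D(z)=\diag\big(1+h_j^{-2}\one\{j\in J,\ s_j\le h_j\}\big).
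\]
By~\eqref{eq:lewis} and Cauchy--Schwarz, every vector $v$ satisfies
\begin{equation}\label{eq:coord}
|v_j|\le\lambda_j\|v\|_H,\qquad|\theta^\T v|\le\sqrt{V(\lambda)}\,\|v\|_H .
\end{equation}
The first lemma shows that enough components lie near a face. The second is a weighted Poincar\'e inequality.

\begin{lemma}\label{lem:chernoff}
We have $Q+I\succeq H/(2m)$. Moreover, the event $\mathcal G=\{Q+D(z)\succeq H/(4L^2)\}$ has probability at least $1-me^{-L^2/16}$.
\end{lemma}

\begin{proof}
By~\eqref{eq:coord}, $\sum_jv_j^2/\lambda_j\le\|v\|_H\|v\|_1\le\frac12\|v\|_H^2+\frac m2\|v\|_2^2$. Hence $H\preceq2Q+mI$, which gives the first claim.

For the second claim we use the matrix Chernoff bound~\cite[Theorem~1.1]{tropp}. Suppose that independent positive semidefinite $m\times m$ matrices have norm at most $r$, and that their means sum to $I$. Then their sum dominates $I/2$ with probability at least $1-me^{-1/(8r)}$.

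For every $j$ we have $\E D_{jj}\ge1/(2h_j)$, so $M=Q+\E D\succeq H/(2L^2)$. After conjugation by $M^{-1/2}$, the $j$th random term of $Q+D(z)$ has norm at most $2L^2\lambda_j^2/h_j^2=2/L^2$. The deterministic term $Q+I$ can be split into arbitrarily small pieces. The bound therefore applies with $r=2/L^2$.
\end{proof}

\begin{lemma}\label{lem:hardy}
Let $G$ be an odd Lipschitz function on the cube, and put $|\nabla G|_s^2=\sum_js_j^2(\partial_jG)^2$. Then $\|G\|_{L^k}\le k\,\big\||\nabla G|_s\big\|_{L^k}$ for all $k\ge2$.
\end{lemma}

\begin{proof}
If $g$ is Lipschitz on $[0,a]$ and $g(a)=0$, integration by parts gives $\int_0^ag^2=-2\int_0^a sgg'\,ds$. Cauchy--Schwarz then yields Hardy's inequality $\int_0^ag^2\le4\int_0^as^2(g')^2\,ds$. Apply it on each half of $[-\sqrt3,\sqrt3]$, after subtracting the value at the midpoint. Tensorization of the variance gives $\Var G\le4\,\E|\nabla G|_s^2$ for every Lipschitz $G$. If $G$ is odd, then $\operatorname{sign}(G)|G|^{k/2}$ has mean zero. Therefore $\E|G|^k\le k^2\,\E[|G|^{k-2}|\nabla G|_s^2]$, and H\"older's inequality finishes the proof.
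\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lewis}]
The lower bound follows from Theorem~\ref{thm:lower} and Proposition~\ref{prop:lewis}. We prove the upper bound in three steps. Write $\phi'(u)=(\phi_j'(u_j))_j$. For any $u,u'$,
\begin{equation}\label{eq:secant}
\phi'(u')-\phi'(u)=W(u'-u),
\end{equation}
where $W$ is diagonal and $W_{jj}$ is the average of $\phi_j''$ between $u_j$ and $u_j'$. If these points coincide, we take the right derivative of $\phi_j'$. We have $1\le W_{jj}\le1+h_j^{-2}$ for $j\in J$, and $W_{jj}=1$ otherwise.

\emph{Step 1: a constrained estimate.} For the analysis only, define
\[
\tilde v(z)=\argmin\Big\{\sum_j\phi_j(z_j-v_j)+\tfrac12\|v\|_Q^2\;:\;|v_j|\le h_j\text{ for all }j\in J\Big\}.
\]
This function is odd. Take two points $z,z'$ and put $\zeta=\tilde v(z')-\tilde v(z)$. Let $W$ be the matrix in~\eqref{eq:secant} for $z-\tilde v(z)$ and $z'-\tilde v(z')$. Adding the two first-order optimality inequalities gives $\|\zeta\|_Q^2\le\zeta^\T W(z'-z-\zeta)$. Hence
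\begin{equation}\label{eq:stab}
\|\zeta\|_{Q+W}\le\|z'-z\|_W ,
\end{equation}
and in particular $\tilde v$ is Lipschitz.

Let $z$ be interior to the cube, $z'$ sufficiently close to $z$, and $j\in J$.
\begin{itemize}
\item If $s_j\le h_j$, then $|z_j-\tilde v_j(z)|\ge\sqrt3-2h_j$, so $W_{jj}=1+h_j^{-2}$.
\item If $s_j>4h_j$, then $|z_j-\tilde v_j(z)|<\sqrt3-3h_j$, so $W_{jj}=1$.
\end{itemize}
Thus $W\succeq D(z)$, and $s_j^2W_{jj}\le3+16=19$ for every $j\le m$. Put $\gamma=4L^2$ on $\mathcal G$ and $\gamma=2m$ elsewhere. By Lemma~\ref{lem:chernoff} and~\eqref{eq:stab},
\[
\|\zeta\|_H^2\le19\gamma\sum_j(z_j'-z_j)^2/s_j^2 .
\]
For every fixed vector $\xi$, it follows that $|\nabla(\xi^\T\tilde v)|_s\le\sqrt{19\gamma}\,\|\xi\|_{H^{-1}}$ almost everywhere.

Let $k_0=3\log(2m)=L/40$. Lemma~\ref{lem:chernoff} gives
\[
\|\sqrt\gamma\|_{L^{k_0}}\le2L+\sqrt{2m}\,\big(me^{-L^2/16}\big)^{1/k_0}\le3L .
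\]
By Lemma~\ref{lem:hardy},
\begin{equation}\label{eq:moment}
\|\xi^\T\tilde v\|_{L^k}\le14\,kL\,\|\xi\|_{H^{-1}}\qquad(2\le k\le k_0).
\end{equation}

\emph{Step 2: the error on clean inputs.} Take $\xi=e_j$ and $k=k_0$ in~\eqref{eq:moment}. This gives $\|\tilde v_j\|_{L^{k_0}}\le0.35\,h_j$. By Markov's inequality, $\Prob(|\tilde v_j|\ge h_j)\le(2m)^{-3}$. The event
\[
\mathcal G'=\mathcal G\cap\{|\tilde v_j|<h_j\text{ for all }j\in J\}
\]
therefore has probability at least $1-m^{-2}$. On $\mathcal G'$ the constraints are inactive, so convexity gives $z-u(z)=\tilde v(z)$.

Outside $\mathcal G'$ a crude bound suffices. The objective in~\eqref{eq:denoiser} is nonnegative, is at most $6m$ at $u=z$, and is $1$-strongly convex for $\|\cdot\|_{Q+I}$. Hence $\|z-u(z)\|_{Q+I}^2\le12m$ and $\|z-u(z)\|_H^2\le24m^2$. Using~\eqref{eq:coord}, and~\eqref{eq:moment} with $\xi=\theta$ and $k=2$, we obtain
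\begin{equation}\label{eq:clean}
\E\big(\theta^\T z-\theta^\T u(z)\big)^2\le\big((28L)^2+24\big)V(\lambda).
\end{equation}

\emph{Step 3: the effect of an attack.} Let $\|v\|_Q\le1$, and put $u^t=u(z+tv)$ for $0\le t\le1$. The optimality condition is $\phi'(u^t)+Q(u^t-z-tv)=0$. With $W$ as in~\eqref{eq:secant} for $u^0$ and $u^t$, it gives $(Q+W)(u^t-u^0)=tQv$. Therefore
\[
\|u^t-u^0\|_{Q+W}\le t\le1 .
\]
The same calculation between any two times shows that $u^t$ is continuous. Since $W\succeq I$, we always have $\|u^1-u^0\|_H^2\le2m$.

Now suppose that $z\in\mathcal G'$. Consider a time $t$ at which $|u_j^t-u_j^0|\le h_j$ for all $j\in J$. If $j\in J$ and $s_j\le h_j$, then both $u_j^0$ and $u_j^t$ lie within $2h_j$ of $z_j$. They are then on the same steep branch of $\phi_j$. Thus $W\succeq D(z)$ and $\|u^t-u^0\|_H\le2L$. By~\eqref{eq:coord}, this implies $|u_j^t-u_j^0|\le2L\lambda_j<h_j$. By continuity, the condition holds for all $t\in[0,1]$. Hence $\|u^1-u^0\|_H\le2L$ for every attack, and
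\begin{equation}\label{eq:attack}
\E\sup_{\|v\|_Q\le1}\big(\theta^\T u(z+v)-\theta^\T u(z)\big)^2\le(4L^2+2)\,V(\lambda).
\end{equation}
The upper bound follows from~\eqref{eq:clean},~\eqref{eq:attack} and the triangle inequality in $L^2$.
\end{proof}

\section{Discussion}

\subsection{Related work}

\paragraph{Adversarial attacks in linear regression}
Javanmard et al.~\cite{jsh} and Xing et al.~\cite{xzc} study optimal linear predictors under $\ell_2$ attacks with Gaussian features. Ribeiro and Sch\"on~\cite{rs} prove~\eqref{eq:rs} for all $p$ and all feature distributions. Scetbon and Dohmatob~\cite{sd,ds} describe the optimal adversarial risk of linear predictors, up to constants, for general norms and covariances. At that level of accuracy the features enter only through their covariance. Our results show that this is no longer true once nonlinear predictors are allowed, even for log-concave features.

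\paragraph{Lower bounds for arbitrary predictors}
For two Gaussian classes, linear classifiers are optimal among all classifiers~\cite{bhagoji,dobriban}. In regression, the closest work we know is that of Bahmani~\cite{bahmani}. He bounds the adversarial risk of a general predictor from below by its local oscillation, and relates this to a Poincar\'e-type constant. Part~1 of Theorem~\ref{thm:dependent} follows that idea. By part~2, an argument that applies to all log-concave inputs cannot improve on the factor $K^2$ for $p\le2$. Theorem~\ref{thm:lower} uses independence to reach the sharp factor $\Gamma$. Its last step is Le Cam's two-point method~\cite{tsybakov}.

\paragraph{Benefits of nonlinearity}
Schmidt et al.~\cite{schmidt} show that thresholding the input makes robust learning much easier in a model with binary features. That mechanism relies on gaps in the support. In our examples the input is uniform on a convex body, and the predictor that is optimal without an attack is exactly linear.

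\paragraph{Estimation with bounded noise}
The fast rate of the midrange is a classical fact about densities with jumps~\cite{ih}. Yi and Neykov~\cite{yn} study linear regression with uniform noise. Gupta et al.~\cite{glpv} describe finite-sample location estimation through the Fisher information of a smoothed density. A uniform density smoothed at scale $\lambda_j$ has Fisher information of order $1/\lambda_j$, which is the heuristic behind~\eqref{eq:lewis}. Lemma~\ref{lem:chernoff} is a row-sampling argument of the kind used with Lewis weights~\cite{cp}, in which the data perform the sampling.

\subsection{Limitations}

The two bounds of Theorem~\ref{thm:lewis} differ by a factor of order $\log^4m$, and they cover only $p=2$. For other $p$, we have shown that Theorem~\ref{thm:lower} is tight in the worst case, but not for every instance. For general isotropic log-concave features and $p>2$, the largest gain lies between $cK$ and $CK^2\log(2m)$, and we have not determined its exponent. Finally, our predictors use knowledge of the feature distribution. We have not studied how many samples are needed to learn them.

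\section{Conclusion}

For features with independent components of bounded variation, the linear lower bound of~\cite{rs} extends to all predictors after a loss of order $\min\{m,\sqrt\kappa\,m^{|1/2-1/p|}\}$, and this loss is unavoidable. For $\ell_2$ attacks and uniform components, a reweighted version of the same formula gives the optimal risk of each instance up to logarithms. The failure of every linear predictor therefore does not show that a linear regression problem is inherently vulnerable. Whether it is vulnerable depends on properties of the feature distribution that the covariance does not capture.

\appendices
\section{Additional proofs}

\subsection{Proof of Theorem~\ref{thm:dependent}, part 1}

Klartag~\cite{klartag} proved that every isotropic log-concave vector $z\in\R^m$ satisfies $\Var g(z)\le C_P\,\E\|\nabla g(z)\|_2^2$ for all Lipschitz $g$, with $C_P\le C\log(2m)$.

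Fix a predictor $f$. Let $\ell$ be the square root of the supremum in~\eqref{eq:adv}, so that $\E\ell^2=\adv_p(f)$. Let $y_M$ and $G(z)$ be $y$ and $f(Az)$ clipped to $[-M,M]$. Put $r=1/(2\alpha_+)$. By~\eqref{eq:ecc}, $|y_M-G(z+v)|\le\ell$ whenever $\|v\|_2\le2r$. Define
\[
G_t(z)=\sup_{\|v\|_2\le t}G(z+v),\qquad g(z)=\frac1r\int_0^rG_t(z)\,dt .
\]
Then $|y_M-g(z)|\le\ell$. If $\|z'-z\|_2=h\le r$, then $G_t(z')\le G_{t+h}(z)$, and so
\[
g(z')-g(z)\le\frac hr\big(G_{2r}(z)-G(z)\big).
\]
Thus $g$ is Lipschitz and $\|\nabla g(z)\|_2\le2\ell/r=4\alpha_+\ell$ almost surely. It follows that
\[
\sqrt{\Var y_M}\le\|y_M-g\|_{L^2}+\sqrt{\Var g}\le\big(1+4\alpha_+\sqrt{C_P}\big)\sqrt{\adv_p(f)} .
\]
Let $M\to\infty$. Since $\Var y\ge\|\theta\|_2^2$ and $\alpha_+\le K\alpha_-$, we obtain
\[
\Ropt\ge\frac{c\,\|\theta\|_2^2}{K^2\log(2m)\,(1+\alpha_-^2)}.
\]
On the other hand,~\eqref{eq:dual} gives $V(\one)\le\|\theta\|_2^2/(1+\alpha_-^2)$. The claim follows from~\eqref{eq:lin} and $\Ropt\ge\sigma^2$. \hfill$\square$

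\subsection{Proof of Theorem~\ref{thm:dependent}, part 2}

Write $m=2k+1$. Let $(t,u,u')\in\R\times\R^k\times\R^k$ be uniform on the polytope
\[
\|u\|_1\le1+t,\qquad\|u'\|_1\le1-t .
\]
The density of $t$ is proportional to $(1-t^2)^k$ on $[-1,1]$, so $\E t=0$ and $\E t^2=1/(2k+3)$. Given $t$, both $|u_j|/(1+t)$ and $1-\|u\|_1/(1+t)$ have the $\mathrm{Beta}(1,k)$ distribution, whose second moment is $2/((k+1)(k+2))$. Hence
\[
a^2:=\E u_j^2=\E(u_j')^2=\E\big(1+t-\|u\|_1\big)^2=\frac4{(2k+3)(k+1)}.
\]
The law is invariant under sign changes of the entries of $u$ and $u'$, so all coordinates are uncorrelated. The vector $x=(\sqrt{2k+3}\,t,\;u/a,\;u'/a)$ is therefore isotropic and log-concave.

Take $A=I$, $y=x_1$ and $\delta=1$. Using $v=e_1$ in~\eqref{eq:dual} gives $\Rlin\ge1/2$. Now consider
\[
f(x)=\sqrt{2k+3}\,\Big(a\sum_{j=2}^{k+1}|x_j|-1\Big).
\]
Its standard risk is $(2k+3)a^2=4/(k+1)$. By H\"older's inequality, an attack changes it by at most $\sqrt{2k+3}\,a\,k^{1/q}$. Since $k\ge m/3$ and $1\le p\le2$,
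\[
\adv_p(f)\le\frac{4(1+k^{1/q})^2}{k+1}\le16\,k^{1-2/p}\le48\,m^{1-2/p}=\frac{48}{K^2}.
\]
\hfill$\square$

\end{document}
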